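# Sums and Differences: A Short Proof of the Kernel Jacobian Theorem for Infinite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel of a deep, infinitely wide network is obtained by iterating a map on two squared norms and a correlation. Tsuchida et al. (2021) found the eigenvalues of the Jacobian of this map for every polynomially bounded activation, continuous or not. Existing derivations of the eigenvalue belonging to the correlation use Stein's lemma, Hermite series, integral transforms or explicit derivatives of the bivariate Gaussian density. We give a proof that needs none of these. Firstly, the two eigenvalues belonging to the norms come from differentiating the univariate Gaussian density in its variance. Secondly, so does the third, because changing a correlation only moves variance between a sum and a difference that are independent.

## 1 Background — The kernel map of an infinitely wide network

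As the layers of a randomly initialised multi-layer perceptron become wide, its output approaches a Gaussian process (Neal 1995; Lee et al. 2018). For a pair of inputs, each layer is then summarised by a state $(s_1^2,s_2^2,\rho)$, made of two squared signal norms and a correlation. This section fixes the notation, which follows Tsuchida et al. (2021).

Let $\sigma_w^2$ and $\sigma_b^2$ be the weight and bias variances. Let the activation $\psi:\mathbb R\to\mathbb R$ be measurable, with $|\psi|$ bounded by a polynomial. Let $(Z_1,Z_2)$ be a centred Gaussian pair with unit variances and correlation $\rho$, and write $\phi_\rho$ for its density when $|\rho|<1$.

**Definition 1.** For $s_1,s_2>0$ and $\rho\in[-1,1]$, the *kernel map* $\mathbf g$ sends $(s_1^2,s_2^2,\rho)$ to $(g_1,g_2,g_3)$, where

$$
g_i=\sigma_w^2\,\mathbb E\big[\psi^2(s_iZ_i)\big]+\sigma_b^2\quad(i=1,2),\qquad
g_3=\frac{\sigma_w^2\,\mathbb E\big[\psi(s_1Z_1)\psi(s_2Z_2)\big]+\sigma_b^2}{\sqrt{g_1g_2}}. \tag{1}
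$$

We exclude the case where $\sigma_b=0$ and $\sigma_w\psi=0$ almost everywhere, since $g_3$ is then undefined. In every other case $g_1,g_2>0$.

The activation may jump, so $\psi'$ is in general only a distribution. Tsuchida et al. take the expectation of a distribution to be its pairing with the Gaussian density. By definition, a distributional derivative acts on that density with a change of sign. The derivative of $x\mapsto\psi(s_ix)$ is $s_i\psi'(s_ix)$ and the two signs cancel, so their convention reads as follows.

**Definition 2.** For $|\rho|<1$,

$$
s_1s_2\,\mathbb E\big[\psi'(s_1Z_1)\psi'(s_2Z_2)\big]:=\iint\psi(s_1x)\,\psi(s_2y)\,\partial_x\partial_y\phi_\rho(x,y)\,dx\,dy. \tag{2}
$$

The integrand is at most a polynomial times $\phi_\rho$, so the integral converges. When $\psi'$ is a function and the ordinary expectation exists, the two meanings agree (Appendix A).

## 2 Contributions and motivation

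We make one main contribution and one minor one. We:

1. Prove the Jacobian theorem of Tsuchida et al. (2021, Theorem 6) at full strength from one univariate identity and the product rule. The entire proof is in § 3.1 and § 3.2.
2. Record some by-products: a fixed point criterion that does not need a contraction (§ 3.3), the remaining entries of the Jacobian, and a weaker growth condition (§ 4).

### 2.1 Earlier proofs

The substance of the theorem is its formula for $\partial g_3/\partial\rho$, which is a case of the theorem of Price (1958). We know of four routes to it.

*Stein's lemma.* Tsuchida et al. differentiate through $\psi$ and introduce a third Gaussian variable. They then apply a multivariate Stein lemma for tempered distributions twice and cancel two terms containing $\psi''$. That lemma and the differentiability of the kernel are proved separately.

*Hermite series.* Daniely, Frostig, and Singer (2016) expand the activation in Hermite polynomials and differentiate the resulting power series in $\rho$. This rests on completeness of the polynomials and on Mehler's identity. A further limiting argument is needed if $\psi'$ is not a square-integrable function.

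*Integral transforms.* Price's argument uses Laplace transforms. Voigtlaender (2021) gives a rigorous Fourier proof for all tempered distributions in every dimension. A short Fourier derivation appears in Helias et al. (2026, § 7.6).

*Differentiating the density.* The most elementary route differentiates under the integral and applies the identity $\partial_\rho\phi_\rho=\partial_x\partial_y\phi_\rho$ of Plackett (1954). The identity is checked by Fourier inversion, or by working out both sides (Rezende, Mohamed, and Wierstra 2014; Vladimirov 2014, § II). Working them out means differentiating a determinant and a matrix inverse, computing a Hessian, and finding that each side equals

$$
\left(\frac{\rho}{1-\rho^2}+\frac{(x-\rho y)(y-\rho x)}{(1-\rho^2)^2}\right)\phi_\rho(x,y).
$$

### 2.2 Motivation for sums and differences

The last route is the closest to ours. We keep its differentiation under the integral and remove its main calculation.

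The norm eigenvalues already require the derivative of a univariate Gaussian density in its variance. Tsuchida et al. remark at the end of their Appendix C that differentiating under the integral is a quicker way to those two. Our observation is that the same derivative also settles the third eigenvalue. In terms of $Z_1+Z_2$ and $Z_1-Z_2$, the parameter $\rho$ enters only through two variances, and neither side of Plackett's identity has to be evaluated.

## 3 Jacobian analysis

We first record the univariate identity (§ 3.1), then prove the theorem (§ 3.2), and finally apply it to fixed points (§ 3.3).

### 3.1 Warm-up — one Gaussian

Let $p_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$ be the $\mathcal N(0,t)$ density. It satisfies the heat equation,

$$
\partial_tp_t(x)=\frac{x^2-t}{2t^2}\,p_t(x)=\tfrac12\,p_t''(x). \tag{3}
$$

The first equality comes from differentiating $\log p_t$ in $t$, and the second from differentiating $p_t'=-(x/t)p_t$ in $x$.

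### 3.2 General eigenvalue analysis

**Theorem 3** (Tsuchida et al. 2021). *Let $|\psi|$ be bounded by a polynomial. On the set where $s_1,s_2>0$ and $|\rho|<1$, the map $\mathbf g$ is continuously differentiable, and its Jacobian has the eigenvalues*

$$
\lambda_i=\frac{\partial g_i}{\partial s_i^2}=\frac{\sigma_w^2}{2s_i^2}\,\mathbb E\big[(Z_i^2-1)\,\psi^2(s_iZ_i)\big],\qquad i=1,2,
$$

$$
\lambda_3=\frac{\partial g_3}{\partial\rho}=\frac{\sigma_w^2s_1s_2}{\sqrt{g_1g_2}}\,\mathbb E\big[\psi'(s_1Z_1)\,\psi'(s_2Z_2)\big].
$$

*Here $\psi'$ is the distributional derivative, and all three expectations are finite.*

*Proof.* **The Jacobian.** Each expectation in (1) integrates a fixed, polynomially bounded function, $\psi^2(u)$ or $\psi(u_1)\psi(u_2)$, against the density of $s_iZ_i$ or of $(s_1Z_1,s_2Z_2)$. Such a density is $e^{b-A(\mathbf u)}$, where the number $b$ and the positive definite quadratic form $A$ depend smoothly on the state. On a compact set of states, the density and its first derivatives in the state are therefore bounded by $C(1+\|\mathbf u\|^2)e^{-c\|\mathbf u\|^2}$ for some $C,c>0$.

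By dominated convergence, $\mathbf g$ is continuously differentiable and we may differentiate under the integrals. For $i=1,2$, the component $g_i$ depends only on $s_i^2$. The Jacobian is thus triangular, and its eigenvalues are its diagonal entries.

**The norms.** By (3) with $t=s_i^2$,

$$
\frac{\partial g_i}{\partial s_i^2}=\sigma_w^2\int\psi^2(u)\,\frac{u^2-s_i^2}{2s_i^4}\,p_{s_i^2}(u)\,du=\frac{\sigma_w^2}{2s_i^2}\,\mathbb E\big[(Z_i^2-1)\,\psi^2(s_iZ_i)\big].
$$

**The correlation.** The jointly Gaussian variables $Z_1+Z_2$ and $Z_1-Z_2$ are uncorrelated, hence independent, with variances $2+2\rho$ and $2-2\rho$. The map $(x,y)\mapsto(x+y,x-y)$ doubles areas, so

$$
\phi_\rho(x,y)=2\,P(x+y)\,Q(x-y),\qquad P=p_{2+2\rho},\quad Q=p_{2-2\rho}.
$$

By (3), $\partial_\rho P=P''$ and $\partial_\rho Q=-Q''$. With the arguments $x+y$ and $x-y$ suppressed, the product rule gives

$$
\partial_\rho(PQ)=P''Q-PQ''=\partial_x(P'Q-PQ')=\partial_x\partial_y(PQ). \tag{4}
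$$

Since $g_1g_2$ does not depend on $\rho$,

$$
\frac{\partial g_3}{\partial\rho}=\frac{\sigma_w^2}{\sqrt{g_1g_2}}\iint\psi(s_1x)\,\psi(s_2y)\,\partial_x\partial_y\phi_\rho(x,y)\,dx\,dy.
$$

By Definition 2, this is the stated value of $\lambda_3$. ∎

### 3.3 Fixed points

Tsuchida et al. combine their theorem with the contraction principle to obtain a unique fixed correlation (their Corollary 8). The mean value theorem is enough for this, and it allows $\lambda_3$ to approach $1$.

**Corollary 4** (Unique fixed correlation). *Suppose that $s^2>0$ is a fixed point of $g_1$, and that $\lambda_3<1$ at $(s^2,s^2,\rho)$ for every $\rho\in(-1,1)$. Then $1$ is the only fixed point of $h=g_3(s^2,s^2,\cdot)$ in $[-1,1]$, and every orbit of $h$ converges to it.*

*Proof.* We have $h(1)=1$, and $|h|\le1$ by the Cauchy–Schwarz inequality. The map $h$ is continuous on $[-1,1]$ by Lemma 6 in Appendix B. For $\rho<1$, the mean value theorem gives $1-h(\rho)<1-\rho$, so $h(\rho)>\rho$. Every orbit is therefore non-decreasing and bounded. Its limit is a fixed point, which can only be $1$. ∎

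**Example, LReLU.** Take $\psi(z)=\max(z,az)$ with $0\le a<1$, $\sigma_b=0$ and $\sigma_w^2=2/(1+a^2)$. Every $s^2$ is fixed and $\sigma_w^2\,\mathbb E[\psi'(Z_1)^2]=1$. Since $Z_1$ and $Z_2$ have opposite signs with positive probability,

$$
\lambda_3=1-\tfrac12\sigma_w^2\,\mathbb E\big[(\psi'(Z_1)-\psi'(Z_2))^2\big]<1.
$$

Corollary 4 applies, although $\lambda_3\to1$ as $\rho\to1$.

**Example, Heaviside.** Take the unit step for $\psi$ and $\sigma_b=0$, so that $g_1=g_2=\sigma_w^2/2$. Now $\psi'$ is a point mass and (2) equals $\phi_\rho(0,0)$. Hence $\lambda_3=1/(\pi\sqrt{1-\rho^2})$. This agrees with the known normalised kernel $1-\pi^{-1}\cos^{-1}\rho$ (Cho and Saul 2009).

## 4 Extension to the full Jacobian and to faster growth

Tsuchida et al. leave the two remaining entries of the Jacobian to future work. They can be deduced from the general form of Price's theorem, and they also follow from the first step of our proof.

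Put $z_i=u_i/s_i$ and $j=3-i$. The density of $(s_1Z_1,s_2Z_2)$ is $\phi_\rho(z_1,z_2)/(s_1s_2)$, and its logarithmic derivative in $s_i^2$ is

$$
\frac1{2s_i^2}\left(\frac{z_i(z_i-\rho z_j)}{1-\rho^2}-1\right).
$$

The quotient rule then gives, for $i=1,2$,

$$
\frac{\partial g_3}{\partial s_i^2}=\frac{\sigma_w^2}{2s_i^2\sqrt{g_1g_2}}\,\mathbb E\left[\left(\frac{Z_i(Z_i-\rho Z_j)}{1-\rho^2}-1\right)\psi(s_1Z_1)\psi(s_2Z_2)\right]-\frac{g_3\lambda_i}{2g_i}.
$$

Polynomial growth was used only for integrability. It can be replaced by the condition $\int\psi^2(u)e^{-cu^2}du<\infty$ for all $c>0$. Indeed, $2|\psi(u_1)\psi(u_2)|\le\psi^2(u_1)+\psi^2(u_2)$, and polynomial factors are absorbed by decreasing $c$. With the convention (2), Theorem 3 therefore holds whenever the expectations in (1) are finite at every state.

## 5 Discussion and conclusion

We obtained all three eigenvalues from the univariate heat equation. Beyond differentiation under the integral, the correlation eigenvalue needs only the independence of a sum and a difference, and line (4). The activation is never differentiated, expanded or approximated, so discontinuous activations need no extra argument.

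The statements themselves are not ours. Theorem 3 is due to Tsuchida et al., its third formula is a case of Price's theorem, and the conclusion of (4) is Plackett's identity. The link between Price's theorem and the multivariate heat equation is well known (Vladimirov 2014). Sum and difference coordinates are classical as well. The corresponding scales appear in a recent kernel computation of Agazzi et al. (2026, § 4.2), who take the covariance derivative formula as known.

Our contribution is the derivation (4), which reduces the whole theorem to (3). We have not seen it in print, although a step this elementary may be folklore.

The longer methods give more in other directions. Voigtlaender's covers arbitrary tempered distributions in any dimension. Hermite series yield a classification of the attracting fixed correlations with rates of convergence (Joudaki and Hofmann 2024), which goes well beyond Corollary 4.

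## Appendix A Agreement with ordinary expectations

**Lemma 5.** *Let $|\rho|<1$. If the distribution $\psi'$ is a locally integrable function and $\psi'(s_1Z_1)\psi'(s_2Z_2)$ is integrable, then (2) holds with the ordinary expectation on the left.*

*Proof.* Put $f_i(x)=\psi(s_ix)$. Choose a smooth, compactly supported $\chi$ on $\mathbb R^2$ that equals $1$ near the origin, and set $\eta_n(x,y)=\chi(x/n,y/n)\,\phi_\rho(x,y)$. Fubini's theorem and the definition of the weak derivative, used once in each variable, give

$$
\iint f_1'(x)f_2'(y)\,\eta_n\,dx\,dy=\iint f_1(x)f_2(y)\,\partial_x\partial_y\eta_n\,dx\,dy.
$$

Uniformly in $n\ge1$, the left integrand is dominated by a multiple of $|f_1'(x)f_2'(y)|\phi_\rho$, and the right by a polynomial times $\phi_\rho$. Let $n\to\infty$. ∎

## Appendix B Behaviour at $\rho=\pm1$

The endpoints lie outside Theorem 3, and this appendix plays no part in its proof. Write $\|\cdot\|_2$ for the norm of $L^2(\mathcal N(0,1))$.

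**Lemma 6.** *If $\|f_1\|_2$ and $\|f_2\|_2$ are finite, then $\rho\mapsto\mathbb E[f_1(Z_1)f_2(Z_2)]$ is continuous on $[-1,1]$.*

*Proof.* Write $Z_2=\rho Z_1+\sqrt{1-\rho^2}\,G$, with $G$ standard Gaussian and independent of $Z_1$. For bounded continuous $f_i$, the claim follows from dominated convergence.

Such functions are dense in $L^2(\mathcal N(0,1))$. By the Cauchy–Schwarz inequality, replacing each $f_i$ by $\tilde f_i$ changes the expectation by at most

$$
\|f_1-\tilde f_1\|_2\|f_2\|_2+\|\tilde f_1\|_2\|f_2-\tilde f_2\|_2,
$$

whatever the value of $\rho$. The general case is thus a uniform limit of continuous functions. ∎

Suppose now that $\psi'$ is a function with $\mathbb E[\psi'(s_iZ_i)^2]<\infty$ for $i=1,2$. By Lemmas 5 and 6, both $g_3$ and the expression for $\lambda_3$ are continuous in $\rho\in[-1,1]$. The mean value theorem then extends the formula for $\lambda_3$ to $\rho=\pm1$ as a one-sided derivative. This is a version of the endpoint result in Appendix F of Tsuchida et al. (2021).
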